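# Online Multiple Kernel Learning with Structured Regularizers: Efficient Algorithms and Near-Optimal Bounds on Every Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch kernel learning works with almost any convex regularizer and adapts to the geometry of the data. The known efficient algorithms for *Online Multiple Kernel Learning* (OMKL) do not do both. We close this gap, up to logarithmic factors, for every regularizer that is a bounded-depth formula of submodular norms applied to Hilbert seminorms. The seminorms may be coupled by arbitrary linear relations. We give two polynomial-time algorithms. The first makes at most three times the best hinge loss in mistakes, plus a polylogarithmic multiple of the fat-shattering dimension of the observed instances at an inverse polylogarithmic margin. The second has regret within a polylogarithmic factor of the empirical Rademacher complexity. Some condition on the regularizer is necessary: for general monotone norms, both guarantees fail by a polynomial factor, even with unlimited computation.

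**Keywords:** Online learning, Kernels, Mistake bounds, Structured sparsity

## 1 Introduction

Jin, Hoi and Yang [11] introduced OMKL in order to replace batch multiple kernel learning by one pass over the data. They train a Perceptron for each of $m$ kernels and weight the Perceptrons by Hedge. Against convex combinations of classifiers of norm at most $R$, the number of mistakes is a constant multiple of the hinge loss plus $O(R^2\ln(2m))$.

This leaves open whether one pass can do as well as a batch method, which has two advantages. First, its sample complexity is governed by the number of points that the class can shatter, and this can be far below $R^2$. Second, it accepts regularizers that express structure among the kernels, such as groups, hierarchies, agreement between views, or smoothness on a graph.

We show that an efficient online learner can have both advantages, without knowing the instances in advance.

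- **Mistakes.** For every regularizer of bounded depth, a polynomial-time algorithm makes at most $3\cdot(\text{hinge loss})+O(1+\mathrm{fat}_\gamma\ln^3(4mRT))$ mistakes in $T$ rounds. Here $\mathrm{fat}_\gamma$ is the ordinary, non-sequential fat-shattering dimension on the observed instances, and $1/\gamma$ is polylogarithmic (Theorem 3). For nested $\ell_q$ norms with bounded exponents we can take $\gamma=1$, at a polylogarithmic cost in the second term (Corollary 4).
- **Regret.** For the same regularizers and every convex Lipschitz loss, a deterministic polynomial-time algorithm matches the empirical Rademacher complexity up to a polylogarithmic factor (Theorem 5).
- **A limit.** For general monotone norms, no learner has either guarantee (Theorem 6).

The main obstacle is coupling. When the components of the regularizer are linearly dependent, an instance can be divided among them in many ways, and the best division depends on future instances. Theorem 2 makes this division online and irrevocably. Whenever the division is expensive, its dual variables certify that the batch problem is hard as well.

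Section 2 discusses earlier work. Section 3 defines the problem and gives the decomposition. Following the two setups of [11], Section 4 treats binary predictions and Section 5 treats real-valued outputs. Section 6 gives the lower bound, and Section 7 concludes.

## 2 Related Work

Our results draw on *online kernel learning*, *adaptive regret bounds* and *competitive analysis*.

First-order methods for multiple kernels [11, 13] depend logarithmically on $m$ but polynomially on the inverse margin. Second-order methods [6], Gaussian process predictors [12] and cutting-plane methods [19] exploit low dimension, but they work with one fixed kernel. Batch learning uses a much wider range of regularizers, including $\ell_p$ constraints on the kernel weights [16], hierarchies [2], submodular penalties [3, 22] and co-regularization [25]. Mirror descent is nearly optimal in the worst case for general norms [26], but the general method for computing its regularizer takes time exponential in the dimension [10].

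The closest work is that of Foster, Rakhlin and Sridharan [9]. They show that the empirical Rademacher complexity is attainable in every UMD space. They obtain efficient algorithms from explicit Burkholder functions, for example for $\ell_p$ norms, group norms and Hilbert spaces. For nested $\ell_q$ norms of bounded depth, the *existence* of a strategy as in Theorem 5 follows from their work. We know of no earlier efficient strategy under general linear coupling. Theorem 3 is not implied by Rademacher bounds: for linear classifiers of norm $R$ in the plane, the Rademacher complexity can be of order $R\sqrt T$, while $\mathrm{fat}_\gamma\le2$.

In batch regression, Zhang [29] gave an efficient estimator for the $\ell_1$ ball that is nearly minimax on every design. Neykov [21] treated certain type-2 bodies. We borrow their idea of separating a low-dimensional part from a remainder of small complexity. Their methods see the whole design first.

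The decomposition uses greedy online load balancing [1], an energy argument similar to those for online Lewis weights [28], and a dictionary of approximately independent instances [8]. The smoothing in Lemma 1 is $p$-supermodular in the sense of Kesselheim, Molinaro and Singla [15]. We obtain it by applying Topkis's monotonicity argument [27] to the power relaxation [22] of a submodular norm [23]. The per-kernel learner in Section 5 uses the magnitude–direction reduction of [7].

## 3 Online Multiple Kernel Learning with Structured Regularizers

Let $\Theta$ be a real Hilbert space, let $\phi:\mathcal X\to\Theta$ be a feature map, and put $f_\theta(x)=\langle\theta,\phi(x)\rangle$. Let $D_j:\Theta\to\mathcal H_j$, $j=1,\dots,m$, be bounded linear maps into Hilbert spaces, with $\sum_jD_j^*D_j$ invertible. The regularizer and the comparison class are

$$\Omega(\theta)=N(\|D_1\theta\|,\dots,\|D_m\theta\|),\qquad \mathcal F=\{f_\theta:\Omega(\theta)\le1\}.\tag{1}$$

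Here $N$ is a *monotone* norm, that is, a norm that is a nondecreasing function of the absolute values of the coordinates. We assume a known $R\ge1$ with $|f(x)|\le R$ for all $f\in\mathcal F$ and all $x$.

A *gate* is a monotone norm $g$ with $g(a\vee b)+g(a\wedge b)\le g(a)+g(b)$ for all $a,b\ge0$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We say that $N$ has *depth* $h$ if it is computed by a tree of height at most $h$, with the $m$ coordinates at the leaves and gates at the other nodes. The same map $D_j$ may be used at several leaves. By moving weights into the maps $D_j$, we assume that every gate has value $1$ on the standard basis vectors. Then $\|\cdot\|_\infty\le N\le\|\cdot\|_1$.

Gates include all $\ell_q$ norms with $1\le q\le\infty$, Lovász extensions of monotone submodular functions, and sums of these over overlapping groups. The model therefore covers the following cases.

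- *The class of batch multiple kernel learning in [11].* Take $\theta=(f_1,\dots,f_m)$, $f_\theta=\sum_if_i$ and $\Omega=\sum_i\|f_i\|_{\mathcal H_{\kappa_i}}/R$.
- *Structured pools.* Changing $N$ gives $\ell_p$, elastic-net, grouped and hierarchical kernel learning.
- *Coupled kernels.* Additional leaves can measure disagreements $f_i(x)-f_{i'}(x)$ on unlabeled points, or differences along the edges of a graph.
- *Finite-dimensional classes.* Examples are bounded functions of small total variation on any graph, bounded Lipschitz functions on any finite metric space, and linear images of any symmetric polytope with $2m$ facets.

The algorithms access $\Theta$ only through the quadratic problem (2) below. This is a linear system of polynomial size if $\Theta$ is explicit and finite-dimensional. By the representer theorem, the same holds if $\Theta$ is a sum of reproducing kernel Hilbert spaces and each $D_j$ is either a scaled coordinate projection or a finite list of linear combinations of point evaluations. Running times count real arithmetic operations and evaluations of kernels and gates.

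We use the following notation.

- The depth $h$ is fixed, and $C$ denotes constants that depend only on $h$.
- $\ell(z,y)=\max(0,1-yz)$ is the hinge loss, and $M$ is the number of mistakes.
- $\mathrm{fat}_\gamma$ is the largest size of a set $X\subseteq\{x_1,\dots,x_T\}$ such that every $\sigma\in\{\pm1\}^X$ has some $f\in\mathcal F$ with $\sigma_xf(x)\ge\gamma$ on $X$.
- $\mathrm{Rad}=\mathrm E\sup_{f\in\mathcal F}\sum_{t=1}^T\sigma_tf(x_t)$, with independent uniform signs $\sigma_t$.

The structure of $N$ enters Theorems 2, 3 and 5 only through the next lemma. Its proof, and the proofs of all theorems, are in the Appendix.

**Lemma 1** *Let $N$ have depth $h$, and let $p=2+\ln m$. There is a monotone norm $F$, differentiable on $(0,\infty)^m$, with the following properties.*

*(a) $\langle v,c\rangle\le N(v)F(c)$, $F(c)\le2^h\|c\|_1$, and $\partial_jF\le2^h$.*

*(b) If $0<c\le c'\le(1+1/p)c$, then $\nabla F(c')\le e^h\nabla F(c)$.*

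*(c) If $0<c^1\le c^2\le\dots\le c^k\le\rho c^1$, then $N\big(\bigvee_i\nabla F(c^i)\big)\le\big(8e(1+2p\ln\rho)\big)^h$.*

*(d) A vector $w(c)$ with $\nabla F(c)+\frac1m\mathbf 1\le w(c)\le e^h\nabla F(c)+\frac2m\mathbf 1$ is computable in polynomial time.*

Algorithm 1 maintains a load $c_j$ for each leaf and a list $\Lambda$ of *landmarks*. It writes each new feature vector as a combination of landmarks plus a share $\psi_j$ for each leaf, and it charges for the shares at the prices $w(c)$. If this is too expensive, the instance becomes a landmark.

**Algorithm 1** Online decomposition

- **INPUT:** a maximum number of calls $n$ and a threshold $\varepsilon>0$.
- **Initialization:** $c_j=c_{\min}:=\min(1,\varepsilon)/(2^hm)$ for all $j$, $\Lambda=\emptyset$, $\mu=\varepsilon/10^6$, $J=\lceil p\varepsilon m/c_{\min}\rceil$.
- **On instance $x_t$:**
  1. Repeat the following step $J$ times. Put $s_j=w_j(c)/c_j$, and let $\theta$ minimize
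  $$\sum_j\frac{\|D_j\theta\|^2}{s_j}+\sum_{x\in\Lambda}\frac{f_\theta(x)^2}{\mu}+\frac{f_\theta(x_t)^2}{\varepsilon}-2f_\theta(x_t).\tag{2}$$
  Put $\psi_j=D_j\theta/s_j$, $b=(f_\theta(x)/\mu)_{x\in\Lambda}$ and $\alpha=f_\theta(x_t)/\varepsilon$. Update $c_j^2\leftarrow c_j^2+\|\psi_j\|^2/J$.
  2. Let $\theta_t,\bar\psi_j,\bar b,\bar\alpha$ be the averages of $\theta,\psi_j,b,\alpha$ over the $J$ steps.
  3. If $\bar\alpha\le1/2$, return $\psi_{t,j}=\bar\psi_j/(1-\bar\alpha)$ and $b_t=\bar b/(1-\bar\alpha)$.
  4. Otherwise append $x_t$ to $\Lambda$. Return $\psi_{t,j}=0$, and as $b_t$ the basis vector of the new landmark.

Earlier vectors $b_t$ are padded with zeros as $\Lambda$ grows.

**Theorem 2** *Let $\lambda=\ln(4mnR(\varepsilon+1/\varepsilon))$ and $A=C\lambda^{2h+1}$. After at most $n$ calls of Algorithm 1, the following hold.*

*(a) For all $\theta$ and $t$,*
$$f_\theta(x_t)=\sum_{x\in\Lambda}b_{t,x}f_\theta(x)+\sum_j\langle D_j\theta,\psi_{t,j}\rangle .$$
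*Moreover $\|b_t\|\le2000$ and $\sum_t\|\psi_{t,j}\|^2\le4c_j^2$.*

*(b) For all $v\ge0$ we have $\langle v,c\rangle\le N(v)\,\Gamma$, where*
$$\Gamma:=\min(1,\varepsilon)+e^h\sum_tf_{\theta_t}(x_t)\le2e^hn\varepsilon .$$

*(c) $\mathrm E\,\Omega(\sum_t\sigma_t\theta_t)^2\le A^2$ for any independent symmetric random variables $\sigma_t\in[-1,1]$.*

*(d) $|\Lambda|\le C\lambda\,\mathrm{fat}_{\varepsilon/(CA)}$.*

Part (a) turns the coupled problem into $m$ uncoupled kernel problems and $|\Lambda|$ free parameters. Part (b) bounds the total cost of the kernel problems. Parts (c) and (d) relate these costs to the batch complexity of $\mathcal F$.

## 4 An Algorithm for Online Multiple Kernel Learning by Predictions

To reach $\mathrm{fat}_\gamma$, the learner must pay only a logarithmic price in $R$ for each landmark, as a cutting-plane method does. It must also pay only a logarithmic price in $m$, as Hedge does. We obtain both from a Gaussian process classifier whose kernel weights maximize an entropy-penalized marginal likelihood.

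The algorithm runs in epochs and stores only its mistakes. An epoch with parameter $n$ uses

$$L=C_1\ln(4mnR),\qquad \eta=\frac1{800L},\qquad \varepsilon=\frac{\eta}{500e^hL},\qquad u_0=\frac1{mn},$$

where $C_1$ is a sufficiently large constant depending on $h$.

Let $S$ be a list of labeled examples that have been decomposed. Let $B$ be the matrix with rows $b_t$, and let $K^j$ be the Gram matrix of the vectors $\psi_{t,j}$, for $t\in S$. Put $V_j=4c_j^2$, so that $\operatorname{tr}K^j\le V_j$. For kernel weights $u\in(0,\infty)^m$ define

$$\Sigma(u)=I+1600R^2BB^\top+\sum_ju_jK^j,$$

$$G(u)=-\ln\mathrm E_{z\sim\mathcal N(0,\Sigma(u))}\exp\Big(-\eta\sum_{t\in S}\ell(z_t/40,y_t)\Big),$$

$$H(u)=\sum_jV_j\Big(u_j\ln\frac{u_j}{u_0}-u_j+u_0\Big),\qquad P=G+H .$$

The function $G$ need not be convex. Lemma 7 shows that $P$ is.

**Algorithm 2** Structured OMKL by predictions

- **INPUT:** the regularizer, the bound $R$, and a failure probability $\delta$.
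- **Initialization:** $n=1$. Every epoch begins with $S=\emptyset$ and a fresh copy of Algorithm 1 with parameters $n,\varepsilon$.
- **For** $t=1,2,\dots$:
  1. Receive $x_t$ and call Algorithm 1 on it.
  2. For $y=\pm1$, let $P_y$ be the function $P$ for $S\cup\{(x_t,y)\}$. Estimate $\Phi_y=\min_uP_y(u)$ within $\eta/100$, with failure probability at most $\delta/(4t^2)$.
  3. Predict the label with the smaller estimate, and receive $y_t$.
  4. If the prediction was correct, undo the call in step 1. Otherwise add $(x_t,y_t)$ to $S$.
  5. If $|\Lambda|>\eta n/(50L)$, double $n$ and begin a new epoch. Otherwise, if $|S|=n$, begin a new epoch with the same $n$.

**Theorem 3** *Let $N$ have depth $h$. Round $t$ of Algorithm 2 takes time polynomial in $t$, $R$, $\ln(1/\delta)$ and the size of the regularizer. With probability at least $1-\delta$, even against an adaptive adversary, the following holds for all $T$. If an integer $n\ge1$ satisfies*

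$$n\ge C\,\mathrm{fat}_\gamma\,\ln^3(4mnR),\qquad\text{where }\ \gamma=\frac1{C\ln^{2h+3}(4mnR)},$$

*then*

$$M\le3\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f(x_t),y_t)+4n .$$

**Remark** The bound has no explicit dependence on $T$. It also holds with $\ln(4mRT)$ in place of $\ln(4mnR)$, because it is trivial for $n>T$. This gives the form stated in the introduction.

For nested $\ell_q$ norms with bounded exponents, the loss in margin can be removed. This includes the class of [11], and every sum of Hilbert seminorms, however they are coupled.

**Corollary 4** *Suppose that every gate is an $\ell_q$ norm with $q\le Q$, where $Q\ge2$ is fixed. Then Algorithm 2 satisfies*

$$M\le3\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f(x_t),y_t)+(1+\mathrm{fat}_1)\,\mathrm{polylog}(mRT).$$

*Proof.* Divide a largest $\gamma$-shattered set into $k=\lfloor\mathrm{fat}_\gamma/(1+\mathrm{fat}_1)\rfloor$ disjoint groups of size $1+\mathrm{fat}_1$, discarding the rest. Group $l$ is not $1$-shattered. Separating $\mathcal F$ from an orthant $\{\sigma_xf(x)\ge1\}$ that it misses gives a vector $a^l$, supported on the group, with $\|a^l\|_1=1$ and $\sum_xa^l_xf_\theta(x)\le\Omega(\theta)$ for all $\theta$. By Hahn–Banach,
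$$\sum_xa^l_x\phi(x)=\sum_jD_j^*\psi^l_j,\qquad N^*\big((\|\psi^l_j\|)_j\big)\le1,$$
where $N^*$ is the dual norm.

Let $Q'=Q/(Q-1)\le2$. By inequality (5) of the Appendix, there are signs $\sigma_l$ such that for every $j$,
$$\Big\|\sum_l\sigma_l\psi_j^l\Big\|\le\sqrt{2\ln(4m)}\,\Big(\sum_l\|\psi^l_j\|^{Q'}\Big)^{1/Q'}.$$
The norm $N^*$ is a formula of $\ell_{q'}$ norms with $q'\ge Q'$, so $v\mapsto N^*(v^{1/Q'})^{Q'}$ is subadditive. The functional with coefficients $\sum_l\sigma_la^l$ is therefore at most $\sqrt{2\ln(4m)}\,k^{1/Q'}$ on $\mathcal F$. By shattering, it takes a value of at least $\gamma k$. Hence $k\le(\sqrt{2\ln(4m)}/\gamma)^Q$, and Theorem 3 applies. ∎

**Remark** The second term is optimal up to the polylogarithmic factor for every set of instances. Present a largest $1$-shattered subset with random labels. The hinge loss is zero, and any learner makes $\mathrm{fat}_1/2$ mistakes in expectation, even if it knows the set in advance.

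## 5 An Algorithm for Online Multiple Kernel Learning by Outputs

Now the learner outputs a real number $\hat y_t$ and pays $\ell_t(\hat y_t)$, where $\ell_t$ is any convex $1$-Lipschitz function. After the decomposition, the architecture of [11] suffices: each leaf has a projected Perceptron $e_j$ and a multiplicative weight $\omega_j$.

**Algorithm 3** Structured OMKL by outputs

- **INPUT:** the regularizer, the bound $R$, and the horizon $T$.
- **Initialization:** start Algorithm 1 with $n=T$ and $\varepsilon=C_2m^2R^2$, for a sufficiently large constant $C_2$ depending on $h$.
- **For** $t=1,\dots,T$:
  1. Call Algorithm 1 on $x_t$. Let $l_j=\lfloor\log_2(c_j/c_{\min})\rfloor$ and $U_j=2^{l_j+2}c_{\min}$.
  2. If $t=1$ or $l_j$ has changed, set $e_j=0$ and $\omega_j=1/m$.
  3. Output $\hat y_t=\sum_j\omega_j\langle e_j,\psi_{t,j}\rangle$.
  4. Take $\ell'_t\in\partial\ell_t(\hat y_t)$ and put $v_{t,j}=-\ell'_t\psi_{t,j}$.
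  5. Multiply $\omega_j$ by $1+\langle e_j,v_{t,j}\rangle/(2U_j)$. Then replace $e_j$ by the projection of $e_j+v_{t,j}/U_j$ onto the unit ball.

**Theorem 5** *Let $N$ have depth $h$. Algorithm 3 is deterministic and runs in time polynomial in $T$, $R$ and the size of the regularizer. On every sequence,*

$$\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t))\le C\,(1+\mathrm{Rad})\,\ln^{2h+2}(4mRT).$$

**Remark** Fix any instances and let $\ell_t(z)=-\sigma_tz$ with random signs. Every learner then has expected regret $\mathrm{Rad}$. So Theorem 5 is optimal on every sequence of instances, up to its logarithmic factor and additive term.

## 6 A Lower Bound for General Regularizers

One might expect Theorems 3 and 5 to hold for every monotone norm in (1), at least if computation is free. They do not.

**Theorem 6** *For every $T\ge2$ there is a class of the form (1), with a monotone norm $N$, at most $8T^5$ one-dimensional leaves and $R=16$, and a random sequence of $T$ examples, such that:*

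*(a) on every outcome, some $f\in\mathcal F$ has zero hinge loss;*

*(b) on every outcome, $\mathrm{Rad}\le32\sqrt T$ and $\mathrm{fat}_\gamma\le16/\gamma$ for all $\gamma>0$;*

*(c) in expectation, every learner with binary predictions makes $T/2$ mistakes, and every learner with real outputs has hinge regret at least $T$.*

## 7 Conclusions

For regularizers of bounded depth, online kernel learning attains the complexity measures of batch learning in polynomial time, up to logarithmic factors. For general monotone norms, online learning is polynomially harder than batch learning.

Several questions remain. Our logarithmic factors grow with the depth, and we do not know whether this is necessary for formulas of polynomial size. Outside the case of Corollary 4, the mistake bound uses a margin that is smaller than the comparator's by a polylogarithmic factor. Finally, Algorithm 2 relies on log-concave integration, and a practical replacement for that step would be valuable.

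## Appendix

### Proof of Lemma 1

*Proof.* Let $q=p/(p-1)$. For a gate $g$ with $k\le m$ inputs, define
$$Q_g(w)=g(|w|^q)+\frac1k\sum_i|w_i|^q,\qquad F_g(a)=2\max\{\langle a,w\rangle:Q_g(w)\le1\},$$
with powers taken coordinatewise. The function $Q_g$ is strictly convex, homogeneous of degree $q$, and submodular on $\mathbb R_+^k$.

If $g(w)\le1$, then $|w|\le\mathbf 1$, so $Q_g(w)\le2$ and $Q_g(w/2)\le1$. This gives $\langle w,a\rangle\le g(w)F_g(a)$ for all $w$. Conversely, suppose that $Q_g(w)\le1$. Then $|w|\le\mathbf 1$, and $|w_i|\le e|w_i|^q+1/m$ because $p-1\ge\ln m$. Hence $g(w)\le e+1<4$.

The function $(F_g/2)^p/p$ is the convex conjugate of $Q_g/q$. It is therefore differentiable, and its gradient at $a\ge0$ is the unique maximizer over $w\ge0$ of $O_a(w)=\langle a,w\rangle-Q_g(w)/q$. Also $Q_g(\nabla F_g/2)\le1$, so
$$g(\nabla F_g)\le8,\qquad\partial_iF_g\le2,\qquad F_g(a)\le2\|a\|_1 .$$

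Let $0<a\le a'$, with maximizers $w$ and $w'$. Submodularity gives
$$O_a(w\wedge w')+O_{a'}(w\vee w')\ge O_a(w)+O_{a'}(w').$$
By uniqueness, $w\le w'$. Thus $F_g^{p-1}\nabla F_g$ is nondecreasing, and so
$$a\le a'\ \text{ and }\ F_g(a')\le(1+1/p)F_g(a)\quad\Longrightarrow\quad\nabla F_g(a)\le e\nabla F_g(a').\tag{3}$$

We draw two consequences. First, let $a\le a'\le(1+1/p)a$. Apply (3) to the pair $a'$, $(1+1/p)a$. Since $\nabla F_g$ is invariant under positive scaling, $\nabla F_g(a')\le e\nabla F_g(a)$.

Second, let $a^1\le\dots\le a^r\le\rho a^1$. This sequence splits into at most $1+2p\ln\rho$ runs, within each of which $F_g$ grows by a factor of at most $1+1/p$. By (3), every gradient in a run is at most $e$ times the last one. Hence $g(\bigvee_i\nabla F_g(a^i))\le8e(1+2p\ln\rho)$.

Define $F$ by replacing every gate $g$ of $N$ with $F_g$. By the chain rule, $\partial_jF$ is the product of the partial derivatives along the path to leaf $j$. Each subformula is monotone and homogeneous, so the hypotheses of (b) and (c) pass to the inputs of every gate. Parts (a), (b) and (c) follow by induction on the height. For (c), bound the maximum of a product by the product of the maxima.

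For (d), take the forward difference quotient of $F$ in coordinate $j$ with step $c_j/p$. By convexity and (b), it lies between $\partial_jF(c)$ and $e^h\partial_jF(c)$. Each $F_g$ is the value of a convex program, so the quotient can be computed within $1/(2m)$ by the ellipsoid method. Add $3/(2m)$ to the result. ∎

### Proof of Theorem 2

*Proof.* (a) The optimality condition of (2) is
$$\phi(x_t)=\sum_jD_j^*\psi_j+\sum_{x\in\Lambda}b_x\phi(x)+\alpha\phi(x_t).$$
Averaging over the $J$ steps gives the identity when $\bar\alpha\le1/2$. For a landmark the identity is trivial. Taking the inner product of the optimality condition with $\theta$ gives
$$\varepsilon\alpha=f_\theta(x_t)=\sum_js_j\|\psi_j\|^2+\mu\|b\|^2+\varepsilon\alpha^2.\tag{4}$$
Hence $0\le\alpha\le1$, $f_\theta(x_t)\le\varepsilon$ and $\|b\|\le1000$. By convexity, $\|\bar\psi_j\|^2$ is at most the increase of $c_j^2$ during the call. Dividing by $1-\bar\alpha\ge1/2$ gives both bounds in (a).

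(b) Since $w_j\ge1/m$, equation (4) gives $\|\psi_j\|^2/c_j^2\le\varepsilon m/c_{\min}\le J/p$. One step therefore moves $c$ to some $c'$ with $c'^2_j\le(1+1/p)c_j^2$. By convexity and Lemma 1(b),
$$F(c')-F(c)\le\langle\nabla F(c'),c'-c\rangle\le e^h\sum_j\frac{w_j\|\psi_j\|^2}{Jc_j}\le\frac{e^hf_\theta(x_t)}J .$$
Initially $F(c)\le\min(1,\varepsilon)$. Summing over all steps gives $F(c)\le\Gamma$, and Lemma 1(a) gives (b). In particular, $c_j\le\Gamma$.

(c) Let $\bar w$ be the coordinatewise maximum of all prices used, and let $\rho=\Gamma/c_{\min}$. Then $\ln\rho\le C\lambda$, so Lemma 1(c,d) gives $N(\bar w)\le C\lambda^{2h}$. Recall that $D_j\theta=w_j\psi_j/c_j$ in each step. Using convexity and $x\le2\ln(1+x)$ on $[0,1]$,
$$v_j^2:=\sum_t\|D_j\theta_t\|^2\le\bar w_j^2\sum_{\text{steps}}\frac{\|\psi_j\|^2}{Jc_j^2}\le4\bar w_j^2\ln\rho .$$

We use Pinelis's inequality [24]: for vectors $\xi_t$ in a Hilbert space and independent symmetric $\sigma_t\in[-1,1]$,
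$$\Pr\Big[\Big\|\sum_t\sigma_t\xi_t\Big\|^2>z\sum_t\|\xi_t\|^2\Big]\le2e^{-z/2}.\tag{5}$$
Let $Z=\max_j\|D_j\sum_t\sigma_t\theta_t\|/v_j$, with $0/0=0$. A union bound gives $\mathrm EZ^2\le2\ln(2m)+2$. Since $\Omega(\sum_t\sigma_t\theta_t)\le Z\,N(v)$, part (c) follows.

(d) Suppose that $k=|\Lambda|\ge1$, and index the landmarks in order of arrival. Write the $k\times k$ matrix $(f_{\theta_t}(x_s))_{s,t}$ as $W+E$, where $W$ holds the entries with $s\ge t$. The matrix $W$ is triangular, and its diagonal entries exceed $\varepsilon/2$. Column $t$ of $E$ is the vector $\mu\bar b$ of that call, so $\|E\|_F^2\le k\varepsilon^2/10^6$.

Let $\mathcal G$ be the set of $\sigma\in[-1,1]^k$ with $\Omega(\sum_t\sigma_t\theta_t)\le4A$ and $\|E\sigma\|\le\varepsilon\sqrt k/500$. By (c) and Markov's inequality, $\mathcal G$ contains at least half of the cube. Hence $\mathrm{vol}(W\mathcal G)\ge\varepsilon^k/2$.

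The restriction of $4A\mathcal F$ to $\Lambda$ contains $(W+E)\mathcal G$. Suppose that it is covered by $\mathcal M$ Euclidean balls of radius $\varepsilon\sqrt k/50$. Then $W\mathcal G$ is covered by $\mathcal M$ balls of radius $0.022\varepsilon\sqrt k$. Each has volume at most $(0.022\sqrt{2\pi e}\,\varepsilon)^k\le(\varepsilon/10)^k$. Therefore $\mathcal M\ge5^k$.

Mendelson and Vershynin [20, Theorem 1] proved the following. For a class of functions bounded by $1$, any probability measure, and $0<\tau<1$, the $L_2$ covering number at radius $\tau$ is at most $(2/\tau)^{Kd}$. Here $d$ is the shattering dimension at scale $\tau/K$, and $K$ is an absolute constant. Their definition allows a separate threshold at each point. For a symmetric convex class the thresholds can be taken to be zero, by replacing the witness $f_\sigma$ with $(f_\sigma-f_{-\sigma})/2$.

Apply this to $\mathcal F/R$, the uniform measure on $\Lambda$, and $\tau=\varepsilon/(200AR)$. We have $\tau<1$ because $\mathcal M>1$. We obtain $k\ln5\le C\lambda\,\mathrm{fat}_{\varepsilon/(CA)}$. ∎

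### Proof of Theorem 3

Fix an epoch. At most $n$ calls of Algorithm 1 are in effect at any time, so $c_j\le\Gamma\le2e^hn\varepsilon\le n$. For $d\in\mathbb R^m$ put $K_d=\sum_jd_jK^j$. Put $\tau_j=\operatorname{tr}(K^j\Sigma(u)^{-1})$, and note that $\tau_j\le V_j$.

We use two inequalities. The first is
$$K_d\,\Sigma(u)^{-1}K_d\preceq\sum_j\frac{d_j^2}{u_j}K^j.\tag{6}$$
Indeed, Cauchy–Schwarz gives $(\xi^\top K_dv)^2\le(\xi^\top\Sigma(u)\xi)\sum_j(d_j^2/u_j)\,v^\top K^jv$, and we take $\xi=\Sigma(u)^{-1}K_dv$.

The second holds for every $v\in\mathbb R^S$:
$$G(u)\le\eta\sum_{t\in S}\ell(v_t,y_t)+\frac{\eta n}{100}+800\,v^\top\Sigma(u)^{-1}v+\frac12\ln\det\Sigma(u).\tag{7}$$
To see this, change the measure to $\mathcal N(40v,I)$, as in [12]. Since $\Sigma(u)\succeq I$, the last two terms bound the relative entropy. The Gaussian noise raises each expected hinge loss by at most $1/(40\sqrt{2\pi})<1/100$.

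**Lemma 7** *The function $P-H/2$ is convex. The function $P$ has a minimizer $u$, and*
$$-\tfrac12\le\ln(u_j/u_0)\le L-2\quad\text{for all }j.$$
*Let $\nu$ be the posterior of $z$ at $u$, that is, $\mathcal N(0,\Sigma(u))$ reweighted by the integrand in $G$. Let $a_j(z)=z^\top\Sigma(u)^{-1}K^j\Sigma(u)^{-1}z$. Then*
$$\mathrm E_\nu a_j=\tau_j+2V_j\ln(u_j/u_0)\le2LV_j.\tag{8}$$

*Proof.* Up to a constant,
$$G(u)=\frac12\ln\det\Sigma(u)-\ln\int\exp\Big(-\frac12z^\top\Sigma(u)^{-1}z-\eta\sum_t\ell(z_t/40,y_t)\Big)dz .$$
The exponent is jointly concave in $(z,u)$. Marginals of log-concave functions are log-concave (Prékopa's theorem, see [5]), so the second term is convex. By (6), the second derivative of the first term in direction $d$ is
$$-\tfrac12\operatorname{tr}(\Sigma^{-1}K_d\Sigma^{-1}K_d)\ge-\tfrac12\sum_jV_jd_j^2/u_j .$$
The right side is minus the second derivative of $H/2$. So $G+H/2$ is convex.

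We have $G\ge0$, and $G$ is smooth up to the boundary of the orthant. The function $H$ is coercive and has slope $-\infty$ at the boundary. So the minimum is attained in the interior. There the equation $\partial_jP=0$ is the equality in (8). Since $a_j\ge0$ and $\tau_j\le V_j$, it gives $\ln(u_j/u_0)\ge-1/2$.

For the upper bound, use (7) with $v=0$ and $\ln\det\Sigma\le\operatorname{tr}(\Sigma-I)$. This gives $H(u)\le P(u_0\mathbf 1)\le CnR^2$. If $\ln(u_j/u_0)\ge2$, then $H(u)\ge V_ju_j\ge4c_{\min}^2u_j$. Hence $u_j/u_0\le C(mnR)^3L^4$, which is at most $e^{L-2}$ when $C_1$ is large. ∎

The next lemma shows that retuning the kernel weights cannot make both labels look likely.

**Lemma 8** *In step 2 of Algorithm 2, let $\Phi=\min P$, where $P$ uses the current loads and omits the loss of $x_t$. Then $\max(\Phi_+,\Phi_-)\ge\Phi+0.43\eta$.*

*Proof.* We keep the coordinate $z_t$ in the Gaussian vector, which does not change $P$. We may assume that $\Phi_\pm\le\Phi+\eta/2$. Let $u^\pm$ minimize $P_\pm$, with posteriors $\nu_\pm$. Put
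$$\bar u=\frac{u^++u^-}2,\qquad\Delta=\sum_jV_j\frac{(u^+_j-\bar u_j)^2}{\bar u_j}.$$

*Step 1: the minimizers are close.* The inequality $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$ gives $\frac12(H(u^+)+H(u^-))-H(\bar u)\ge\Delta/2$. By Lemma 7 and $P\le P_\pm$,
$$\Phi\le P(\bar u)\le\Phi+\eta/2-\Delta/4 .$$
Hence $L\Delta\le2\eta L=1/400$.

*Step 2: moving to $\bar u$ loses little posterior mass.* Fix $y$. Write $u=u^y$, $d=\bar u-u$, $\Sigma=\Sigma(u)$ and $\bar\Sigma=\Sigma(\bar u)$, and let $\mathrm E$ denote expectation under $\nu_y$. Define
$$X_y(z)=\tfrac12z^\top(\bar\Sigma^{-1}-\Sigma^{-1})z+\tfrac12\ln\frac{\det\bar\Sigma}{\det\Sigma}+H(\bar u)-H(u).$$
We claim that $\mathrm E\max(X_y,0)\le0.06$. We bound the three parts of $X_y$ separately.

- We have $\bar\Sigma^{-1}=\Sigma^{-1}-\Sigma^{-1}K_d\Sigma^{-1}+\Sigma^{-1}K_d\bar\Sigma^{-1}K_d\Sigma^{-1}$. By (6) at $\bar u$, the quadratic part is at most $\frac12\sum_j(-d_j+d_j^2/\bar u_j)a_j$.
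- By concavity, the determinant part is at most $\frac12\sum_jd_j\tau_j$.
- By convexity, $H(\bar u)-H(u)\le\sum_jV_jd_j\big(\ln(u_j/u_0)+\ln(\bar u_j/u_j)\big)$. Also $d_j\ln(\bar u_j/u_j)\le\big(1+\max\{0,\ln(\bar u_j/u_j)\}\big)d_j^2/\bar u_j$, which is at most $Ld_j^2/\bar u_j$ by Lemma 7.

Combining these with the equality in (8),
$$X_y\le-\frac12\sum_jd_j(a_j-\mathrm Ea_j)+\sum_j\frac{d_j^2}{\bar u_j}\Big(\frac{a_j}2+LV_j\Big).$$
The last sum is nonnegative and has mean at most $2L\Delta$.

In the first sum, consider the indices with $\bar u_j>2u_j$. For them $0<d_j\le2d_j^2/\bar u_j$. By (8) and $a_j\ge0$, they contribute at most $2L\Delta$.

Let $d'$ be the restriction of $d$ to the remaining indices, and let $Y=\frac12\sum_jd'_ja_j$. Then $\nabla Y=\Sigma^{-1}K_{d'}\Sigma^{-1}z$. The measure $\nu_y$ has a log-concave density with respect to $\mathcal N(0,\Sigma)$. The Brascamp–Lieb inequality [5] therefore gives $\operatorname{Var}Y\le\mathrm E\,\nabla Y^\top\Sigma\nabla Y$. By (6) and (8),
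$$\operatorname{Var}Y\le\sum_j\frac{d_j'^2}{u_j}\,\mathrm Ea_j\le4L\Delta .$$
The positive part of $\mathrm EY-Y$ has mean at most $\frac12\sqrt{\operatorname{Var}Y}$. Altogether, $\mathrm E\max(X_y,0)\le\sqrt{L\Delta}+4L\Delta\le0.06$.

*Step 3: the posteriors cannot lie on opposite sides.* Split the integral that defines $e^{-P(\bar u)}$ according to the sign of $z_t$. On the part where $yz_t>0$, compare the integrand with that of $e^{-P_y(u^y)}$. The loss of $x_t$ is nonnegative, so
$$e^{-\Phi}\ge e^{-P(\bar u)}\ge\sum_ye^{-\Phi_y}\,\mathrm E_{\nu_y}\big[I(yz_t>0)e^{-X_y}\big]\ge e^{-\Phi-\eta/2}\sum_y\big(\nu_y(yz_t>0)-0.06\big).$$
Thus $\nu_y(yz_t>0)\le0.57$ for some $y$. For this label, Jensen's inequality gives
$$\Phi_y-\Phi\ge\Phi_y-P(u^y)=\ln\mathrm E_{\nu_y}e^{\eta\ell(z_t/40,y)}\ge\eta\,\nu_y(yz_t\le0)\ge0.43\eta.\qquad∎$$

**Lemma 9** *If an epoch reaches $|S|=n$ with $|\Lambda|\le\eta n/(50L)$, and all estimates were accurate, then $n\le3\sum_{t\in S}\ell(f(x_t),y_t)$ for every $f\in\mathcal F$.*

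*Proof.* Consider the potential $\min P$, which starts at $0$. A call of Algorithm 1 leaves the law of the stored coordinates of $z$ unchanged and can only increase $H$. So it does not decrease the potential. On a mistake, the true label has the larger estimate. By Lemma 8 the potential then grows by at least $0.43\eta-0.02\eta$. At the end of the epoch, $\min P\ge0.41\eta n$.

Now let $\Omega(\theta)\le1$. Put $v_t=f_\theta(x_t)$, $\zeta_j=\|D_j\theta\|\le1$ and $u_j=u_0+\zeta_j/c_j$. By Theorem 2(a) and $|f_\theta|\le R$,
$$800\,v^\top\Sigma(u)^{-1}v\le\frac{|\Lambda|}2+800\sum_j\frac{\zeta_j^2}{u_j}\le\frac{|\Lambda|}2+800\langle\zeta,c\rangle .$$
The matrix $B$ has rank at most $|\Lambda|$, and $u_0\sum_jc_j^2\le\Gamma$. Hence
$$\tfrac12\ln\det\Sigma(u)\le\tfrac{|\Lambda|}2\ln(1+CR^2n)+\tfrac12\sum_ju_jV_j\le\big(L-\tfrac12\big)|\Lambda|+2\Gamma+2\langle\zeta,c\rangle .$$
Also $\ln(u_j/u_0)\le\ln(1+mn/c_{\min})\le L$, so convexity gives $H(u)\le4L\langle\zeta,c\rangle$.

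Theorem 2(b) gives $\langle\zeta,c\rangle\le\Gamma$, and we may assume that $L\ge804$. By (7),
$$0.41\eta n\le\eta\sum_{t\in S}\ell(v_t,y_t)+0.01\eta n+L|\Lambda|+5L\Gamma .$$
Each of the last two terms is at most $\eta n/50$. So the hinge loss is at least $0.36n$. ∎

*Proof of the theorem.* With probability at least $1-\delta$, all estimates are accurate. In an epoch with parameter $n'$, the quantity $\lambda$ of Theorem 2 is $O(\ln(4mn'R))$, and $\varepsilon/A\ge1/(C\ln^{2h+3}(4mn'R))$.

Let $n$ be as in the statement, and let $n'$ be the power of two in $[n,2n)$. If the constant in the statement is large enough, Theorem 2(d) gives $|\Lambda|\le\eta n'/(50L)$ throughout every epoch with parameter $n'$. So the parameter never exceeds $n'$.

The epochs that end by doubling contain fewer than $n'$ mistakes in total. The last, unfinished epoch contains at most $n'$. Lemma 9 applies to every other epoch, and these epochs use disjoint sets of rounds. Summing gives the mistake bound.

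It remains to bound the running time. Here $J=O(pm^2)$. The epoch parameter stays polynomial, because doubling requires $t\ge|\Lambda|>\eta n/(50L)$. By Lemma 7, $\Phi_y$ is the minimum of a convex function over the box $[u_0/2,\,u_0e^L]^m$, on which its values and derivatives are polynomially bounded. Each value is determined by the integral of an explicit log-concave function in at most $t$ dimensions. Such an integral can be approximated to inverse polynomial relative error in randomized polynomial time [18]. A convex function can be minimized to inverse polynomial accuracy from such approximate values in randomized polynomial time [4]. ∎

### Proof of Theorem 5

*Proof.* We first check that no landmark is created. In every step of Algorithm 1, Cauchy–Schwarz and (4) give
$$f_\theta(x_t)\le R\sum_j\|D_j\theta\|\le R\Big(\sum_js_j\Big)^{1/2}f_\theta(x_t)^{1/2}.$$
By Lemma 1, $s_j\le Cm$. So $f_\theta(x_t)\le Cm^2R^2\le\varepsilon/2$ when $C_2$ is large.

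Fix $\theta$ with $\Omega(\theta)\le1$, and put $\zeta_j=\|D_j\theta\|\le1$. By convexity and Theorem 2(a), the regret against $f_\theta$ is at most
$$\sum_j\sum_t\langle D_j\theta-\omega_{t,j}e_{t,j},\,v_{t,j}\rangle,$$
where $\omega_{t,j}$ and $e_{t,j}$ are the values used in round $t$.

Consider one leaf and one period between restarts, and drop the index $j$. By Theorem 2(a), $\sum_t\|v_t\|^2\le U^2$. Put $\xi_t=\langle e_t,v_t\rangle/(2U)$ and $\Xi=\sum_t\xi_t$, so that $\sum_t\xi_t^2\le1/4$. The standard bound for projected gradient ascent on the unit ball gives
$$\sum_t\langle D\theta-\zeta e_t,v_t\rangle\le\zeta U .$$
Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, the weight update gives $\sum_t\omega_t\xi_t\ge(e^{\Xi-1/4}-1)/m$. Maximizing over $\Xi$,
$$\sum_t(\zeta-\omega_t)\xi_t\le\zeta\ln m+1/m .$$
So the period contributes at most $U\big(\zeta(1+2\ln m)+2/m\big)$.

The values of $U_j$ over all periods sum to at most $8c_j$. Since $N(\zeta)\le1$ and $N(\mathbf 1/m)\le1$, Theorem 2(b) bounds the regret by $8(3+2\ln m)\Gamma$.

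Finally, let $\theta(\sigma)=\sum_t\sigma_t\theta_t$ with independent uniform signs. Then
$$\sum_tf_{\theta_t}(x_t)=\mathrm E\sum_t\sigma_tf_{\theta(\sigma)}(x_t)\le\mathrm E\Big[\Omega(\theta(\sigma))\sup_{f\in\mathcal F}\sum_t\sigma_tf(x_t)\Big]\le\sqrt2\,A\,\mathrm{Rad}.$$
The last step uses Cauchy–Schwarz, Theorem 2(c), and the Khintchine–Kahane inequality [17]. That inequality bounds the $L_2$ norm of a Rademacher sum in a normed space by $\sqrt2$ times its $L_1$ norm. Thus $\Gamma\le1+CA\,\mathrm{Rad}$, with $A\le C\ln^{2h+1}(4mRT)$. The running time is polynomial because $J=O(pm^4R^2)$. ∎

### Proof of Theorem 6

*Proof.* The construction uses polynomial fingerprints, in the spirit of [14]. Choose a prime $q\in(T^2,2T^2]$. Form a layered graph with vertices $(t,\xi,a)$, where $0\le t\le T$ and $\xi,a\in\mathbb F_q$. For each $y=\pm1$, join $(t-1,\xi,a)$ to $(t,\xi,\xi a+y)$ by an edge labeled $y$. There are $m=2Tq^2\le8T^5$ edges.

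Let $\Theta$ be the space of signed flows, that is, real edge vectors that are conserved at every vertex of layers $1,\dots,T-1$. Each edge $e$ is a leaf, with $D_e\theta=\theta_e$.

For $y\in\{\pm1\}^T$, let $\pi(y,\xi)$ be the path from $(0,\xi,0)$ that follows the labels $y$. In layer $t$ its last coordinate is $\sum_{i\le t}y_i\xi^{t-i}$. Let $E(y)$ consist of the first edges of these $q$ paths, and of all edges that touch one of the paths without lying on it. Define
$$N(w)=\max\Big\{\|w\|_\infty,\ \frac14\max_y\sum_{e\in E(y)}|w_e|\Big\}.$$

The instances are the sign strings of length less than $T$. A string $x$ leads to one vertex for each $\xi$. Let $f_\theta(x)$ be the flow leaving these $q$ vertices on edges labeled $+1$, minus the flow leaving them on edges labeled $-1$.

Draw $y$ uniformly, and in round $t$ present $x_t=(y_1,\dots,y_{t-1})$ with label $y_t$. Each label is independent of everything seen before it. So (c) follows from (a).

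(a) Let $\theta$ send $1/q$ along each path $\pi(y,\xi)$. Then $f_\theta(x_t)=y_t$. Fix any $y'$, and count the edges of $\pi(y,\xi)$ that lie in $E(y')$. Such an edge is the first edge, or the edge at which $y$ and $y'$ first differ, or an edge incident to a later common vertex of $\pi(y,\xi)$ and $\pi(y',\xi)$. In a given later layer, a common vertex requires $\xi$ to be a root of a nonzero polynomial of degree less than $T$. So $\sum_{e\in E(y')}\theta_e\le2+2T^2/q\le4$, and $\Omega(\theta)\le1$.

(b) Let $\Omega(\theta)\le1$. Write $y_tf_\theta(x_t)=\alpha_t-\beta_t$, where $\alpha_t$ is the flow on the $t$-th edges of the paths $\pi(y,\xi)$, and $\beta_t$ is the flow on the other edges with the same tails. Those other edges lie in $E(y)$, so $\sum_t|\beta_t|\le4$.

By conservation, $|\alpha_{t+1}-\alpha_t|$ is at most the absolute flow on the edges that touch the paths in layer $t$ without lying on them. Each such edge is counted at most twice. Hence $|\alpha_1|+\sum_t|\alpha_{t+1}-\alpha_t|\le8$. The sequence
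$$0,\ y_1f_\theta(x_1),\ \dots,\ y_Tf_\theta(x_T)$$
therefore has total variation at most $16$. Every instance occurs for some $y$, so $R=16$ is valid.

If $k$ of the instances are $\gamma$-shattered, choose the signs so that this sequence alternates on them. This gives $k\gamma\le16$. Finally, summation by parts and Doob's inequality give
$$\mathrm{Rad}\le16\,\mathrm E\max_t\Big|\sum_{s\ge t}\sigma_sy_s\Big|\le32\sqrt T.\qquad∎$$
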